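# BEYOND DIAGONAL INDISTINGUISHABILITY: QUERY BOUNDS FOR MIXED-PRECISION ALLOCATION IN GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixed-precision allocator must place its bits using partial knowledge of the Fisher matrix. The diagonal indistinguishability theorem of the BlockFAMQ paper gives a lower bound on the resulting predictive-KL ratio. That bound is at most $\sqrt\kappa/2$ at condition number $\kappa$, and it does not cover an allocator that reads an off-diagonal entry or evaluates a loss. We strengthen it in both respects, keeping the Gaussian location models, quantizer and average-bit cap, and taking the number of units $U$ to be a multiple of 18. An allocator given every diagonal block has worst-case ratio at least $(\kappa+1)/3$. After $q$ further adaptive Fisher–vector products, exact KL evaluations or gradient samples, its ratio is still at least $c\min\{\kappa,e^{cU/q}\}$ for an absolute constant $c>0$. With $2k+1$ precision levels and $q\ge3$, exhaustive search over a sketch attains $\min\{\kappa,12(2k+1)^{2U/q}\}$. When only gradient samples are allowed, the factor 2 in this exponent is asymptotically optimal. Under a cap two thirds of a bit larger, so is the coefficient 1 of $\kappa$.

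## 1 INTRODUCTION

Rounding errors in different parts of a model can cancel. An assignment that exploits this may be far better than uniform precision, but the allocator has to find it. We ask how much curvature information that search requires.

The BlockFAMQ paper (Anonymous, 2026, Theorem 4) proves that the Fisher diagonal is insufficient. It constructs two Gaussian models with two units and precisions $m-k,\dots,m+k$. In terms of their condition number $\kappa=(d+\varepsilon)/\varepsilon$, its lower bound on the predictive-KL ratio is

$$\frac{4^k}{1+4^{2k}/\kappa}\ \le\ \min\Big\{4^k,\frac{\sqrt\kappa}{2}\Big\}. \tag{1}$$

Minimizing the squared residual norm guarantees ratio $\kappa$, so (1) leaves at least a quadratic gap. In addition, a single off-diagonal entry separates the two models. The theorem therefore places no limit on block scores, direct KL, or local search.

This paper makes three contributions. We raise the lower bound to the optimal order $\kappa$, already with three precision levels and with all diagonal blocks disclosed. We show that this order survives a constant multiple of $U/\ln\kappa$ exact adaptive queries, and that this count is tight up to constants for a fixed precision grid and large $\kappa$. For gradient sampling, we determine the sharp exponent of the tradeoff and, under a shifted cap, the sharp leading constant. The principal result is the adaptive lower bound in Theorem 2.

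## 2 Related Work

The closest result is (1), whose reference point and rounding construction we reuse. Yoshida & Ichikawa (2026) compute the worst-case distortion of a scalar proxy for a Kronecker-factored quadratic and give a misranking example. Kim & Kratsios (2026) show that deterministic rules based on local curvature can fail on additive nonquadratic losses. Neither result bounds allocators that adaptively probe the joint loss. CLADO measures cross-layer terms (Deng et al., 2023), and Yang et al. (2026) combine gradient probes with joint KL refinement. Our query model includes these kinds of measurement.

Our proofs draw on several established ideas. Truncated likelihood ratios for adaptive matrix–vector queries appear in Simchowitz et al. (2018), and conditional rotation invariance is used by Chewi et al. (2023). Bandeira et al. (2020) hide a discrete vector near a large extreme eigenspace to study computational hardness. Our planting density is the spherical Cauchy law (Kato & McCullagh, 2020). Lower bounds for eigenvectors or linear systems (Simchowitz et al., 2018; Dereziński et al., 2026) concern a different obstacle, since both tasks are easy on our hard matrices.

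The upper bound is a Johnson–Lindenstrauss union bound. It is related to exhaustive-search tests for negatively spiked Wishart matrices (Perry et al., 2018) and to the contraction of a grid by a Gaussian map (Bogdanov et al., 2025). The family used for Theorem 3 is also a negative spike, corrected to have identity diagonal blocks.

## 3 Candidates, budgets, and curvature queries

**One bank for all lower bounds** There are $U$ units, each with $d$ coordinates, where $8\mid d$. Every reference weight equals $1/3$. Fix integers $k\ge1$ and $m\ge k+2$. Unit $u$ receives precision $b_u\in\{m-k,\dots,m+k\}$ and is rounded to the nearest multiple of $2^{-b_u}$. Its residual is

$$e_u(b_u)=-\tfrac13\left(-\tfrac12\right)^{b_u}\mathbf 1. \tag{2}$$

A candidate costs $db_u/8$ bytes plus fixed-width metadata. We write the byte cap as

$$\sum_u b_u\le(m+\beta)U.$$

The case $U=2$, $\beta=0$ is the bank behind (1). We use $\beta=0$ except in Theorem 3(a).

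For a positive-definite $F$, the model $p_\vartheta=\mathcal N(F^{1/2}\vartheta,I)$ has Fisher matrix $F$. Its predictive KL is exactly $D_F(e)=\frac12e^\top Fe$.

**What the allocator sees** The allocator knows the bank, the cap, and every diagonal block $F_{uu}$. It may randomize and has unlimited computation. In a *spectral query*, it chooses a vector $z$ and a function $f:(0,\infty)\to\mathbb R$, and receives $f(F)z$ exactly. Choices may depend on earlier answers. One such query simulates any of the following:

- a product $Fz$ or $F^{-1}z$, including a whole row of $F$;
- an exact evaluation of $D_F(z)$ at any joint perturbation;
- a *score query*, which is the log-likelihood gradient at a fresh model sample and has law $\mathcal N(0,F)$.

Define the minimax ratio

$$R_q=\inf_{\text{allocators}}\ \sup_{F\succ0,\ \operatorname{cond}(F)\le\kappa}\ \frac{\mathbb E\,D_F(e(\widehat b))}{\min_{b\text{ feasible}}D_F(e(b))}, \tag{3}$$

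where allocators make at most $q$ spectral queries and return a feasible $\widehat b$. Restricting them to products $Fz$ defines $R_q^{\rm mv}$, and restricting them to score queries defines $R_q^{\rm sc}$. Both are at least $R_q$.

Exact diagonal scores, exact block scores and all single-unit KL values are determined by the free information. The population versions of BlockFAMQ, direct candidate KL and their hybrid are therefore zero-query allocators.

## 4 Joint sketched allocation

Given independent scores $g_1,\dots,g_q$, choose

$$\widehat b\in\arg\min_{b\text{ feasible}}\ \sum_{i=1}^q\Big(\sum_u g_{i,u}^\top e_u(b_u)\Big)^2. \tag{4}$$

The sum over units is inside the square, so cross-unit terms are retained.

**Proposition 1** (Upper bounds for any bank)**.** *Consider any bank with $N$ feasible assignments, all with nonzero residual. Let $F\succ0$ have condition number at most $\kappa$.*

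*(a) Minimizing $\|e(b)\|^2$ gives ratio at most $\kappa$.*

*(b) For $r>1$, rule (4) has ratio at least $r$ with probability at most $N\big(4r/(r+1)^2\big)^{q/2}$. For $q\ge3$, its expected ratio is at most $12N^{2/q}$.*

*(c) For $q\ge3$, there is a rule using $q$ nonadaptive products $Fz$ whose expected ratio is at most $\sqrt{12\kappa}\,N^{1/q}$.*

Part (b) needs no assumption that cross-unit interactions are small, unlike Theorem 6 of Anonymous (2026). It does require Gaussian scores, and its objective is no longer additive.

## 5 What limited curvature information misses

**Theorem 2** (Adaptive indistinguishability)**.** *Let $\beta=0$, $k\ge1$ and $\kappa\ge1$, and let $U$ be a positive multiple of 18. Then*

$$R_0\ \ge\ \frac23\Big(\kappa-\frac{9(\kappa-1)}{U}\Big)\ \ge\ \frac{\kappa+1}{3}, \tag{5}$$

*and for every $q\ge1$,*

$$R_q\ \ge\ 10^{-7}\min\big\{\kappa,\ \exp(10^{-4}U/q)\big\}. \tag{6}$$

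*Both bounds hold over models whose diagonal blocks all equal $I_d$. Conversely, $R_q\le\kappa$ for all $q$, and for $q\ge3$,*

$$R_q\le R_q^{\rm sc}\le\min\big\{\kappa,\ 12(2k+1)^{2U/q}\big\}. \tag{7}$$

Since $(\kappa+1)/3\ge2\sqrt\kappa/3$, bound (5) strictly exceeds (1) for every $\kappa$ and $k$.

For (6), we couple two halves of the model by a hidden orthogonal matrix. An assignment is cheap when that matrix nearly maps one half of its residual to the other. A random orthogonal matrix is very unlikely to admit such an assignment, and we plant one. The Fisher matrix has at most three eigenvalues, all known, so a spectral query reveals only two products with the hidden matrix or its transpose. We show that the queried subspaces are unlikely to approach the planted assignment. While they stay away from it, the allocator is unlikely to find any cheap assignment.

**Theorem 3** (Sharp constants for score queries)**.** *Let $k\ge1$.*

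*(a) Let $\beta=2/3$, and let $U\ge6$ be a multiple of 3. For all $\kappa\ge1$ and $q\ge0$,*

$$\kappa\Big(1-\frac{9+6q\ln\kappa}{U}\Big)\le R_q^{\rm sc}\le\kappa.$$

*(b) Let $\beta=0$ and $\delta\in(0,1)$. There are integers $n,U_0$ and a constant $c>0$, depending only on $k$ and $\delta$, such that for every multiple $U\ge U_0$ of $n$ and all $\kappa,q\ge1$,*

$$R_q^{\rm sc}\ge c\min\big\{\kappa,\ (2k+1)^{(2-\delta)U/q}\big\}.$$

Under the cap in (a), all diagonal blocks together with $o(U/\ln\kappa)$ gradients give no leading-order worst-case gain over minimizing the residual norm, as $U\to\infty$. Part (b) shows that the factor 2 in the exponent of (7) cannot be lowered for score queries.

**Corollary 4** (Query threshold)**.** *Assume the hypotheses of Theorem 2 and $\kappa>1$. If $q\le10^{-4}U/\ln\kappa$, then $R_q\ge10^{-7}\kappa$. If $q\ge\max\{3,\,4U\ln(2k+1)/\ln\kappa\}$, then $R_q\le R_q^{\rm mv}\le4\kappa^{3/4}$.*

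*Proof.* The first claim follows from (5) and (6). The second follows from Proposition 1(c) with $N\le(2k+1)^U$. □

Appendix A contains the remaining proofs.

## 6 Limitations and Conclusion

These are worst-case results for Gaussian location models. They say nothing about how often such geometry occurs in trained networks. Our hard instances use more than two units and have cross-unit curvature. The latter is unavoidable once diagonal blocks are free. The constants in (6) are not optimized, and that bound is nontrivial only for very large $U$ and $\kappa$. Bound (5) and Theorem 3(a) apply at small sizes. We claim no efficient solver for (4), and we do not show that (6) is tight for allocators restricted to scalar KL evaluations.

Within this setting, the worst-case price of block-diagonal information is linear in the condition number. For a fixed precision grid and large $\kappa$, order $\lceil U/\ln\kappa\rceil$ further queries are necessary and sufficient to reduce it to $4\kappa^{3/4}$.

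## Reproducibility Statement

The paper contains no experiments. The proofs use only standard tools: Hoeffding's lemma, elementary counting of types, and basic inequalities for mutual information.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

# A Proofs

## A.1 Sketched allocation

*Proof of Proposition 1.* Part (a) follows from $\lambda_{\min}\|e\|^2\le e^\top Fe\le\lambda_{\max}\|e\|^2$.

For the other parts, let $y_1,\dots,y_N$ be nonzero vectors, and let $\Gamma$ have $q$ independent standard Gaussian rows. Let $\hat\imath$ minimize $\|\Gamma y_i\|$, and put $Z=\|y_{\hat\imath}\|^2/\min_i\|y_i\|^2$. Rescale so that a shortest vector $a$ has norm one.

Suppose $\|y\|^2\ge r>1$, and set $\tau=(r-1)/(2r)$. Markov's inequality and Gaussian integration give

$$\Pr(\|\Gamma y\|\le\|\Gamma a\|)\le\mathbb E\,e^{\frac\tau2(\|\Gamma a\|^2-\|\Gamma y\|^2)}=\det(I-\tau aa^\top+\tau yy^\top)^{-q/2}.$$

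The determinant equals $(1-\tau)(1+\tau\|y\|^2)+\tau^2\langle a,y\rangle^2$, which is at least $(r+1)^2/(4r)$. A union bound yields

$$\Pr(Z\ge r)\le N\Big(\frac{4r}{(r+1)^2}\Big)^{q/2}\le N(4/r)^{q/2}.$$

Integrating this tail from $r_0=4N^{2/q}$ gives $\mathbb EZ\le r_0q/(q-2)\le12N^{2/q}$ for $q\ge3$. Taking $y_b=F^{1/2}e(b)$ proves (b).

For (c), take $y_b=\|e(b)\|\,Fe(b)$. Every $\Gamma y_b$ can be computed from the $q$ products $F\Gamma^\top$. Moreover,

$$e^\top Fe\le\|e\|\,\|Fe\|\le\sqrt\kappa\,e^\top Fe,$$

because $\|Fe\|^2\le\lambda_{\max}e^\top Fe$ and $\|e\|^2\le e^\top Fe/\lambda_{\min}$. The ratio is therefore at most $\sqrt{\kappa Z}$, and Jensen's inequality proves (c). □

Since $N\le(2k+1)^U$, this proves the upper bounds in Theorems 2 and 3.

## A.2 Reduction to one coordinate per unit

Represent an assignment by $j_u=b_u-m$ and $x_u=(-1/2)^{j_u}$. Thus $x\in\mathcal A^U$, where $\mathcal A=\{(-1/2)^j:|j|\le k\}$. By (2), $e(b)$ is a fixed nonzero multiple of $x\otimes\mathbf 1$. For $\beta=0$, the arithmetic–geometric mean inequality gives

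$$\|x\|^2=\sum_u4^{-j_u}\ge U\quad\text{for every feasible }x. \tag{8}$$

Let $G\succ0$ be a $U\times U$ matrix with unit diagonal. With $\Pi=\mathbf 1\mathbf 1^\top/d$, set

$$F=G\otimes\Pi+I_U\otimes(I_d-\Pi).$$

Every diagonal block of $F$ is $I_d$. Since $1$ lies between the extreme eigenvalues of $G$, we have $\operatorname{cond}(F)=\operatorname{cond}(G)$. The loss is a fixed positive multiple of $\Phi(x)=x^\top Gx$. Finally,

$$f(F)=f(G)\otimes\Pi+f(1)\,I_U\otimes(I_d-\Pi).$$

A spectral query to $F$ is thus simulated by one spectral query to $G$. A score for $F$ consists of a score for $G$ and independent noise.

It suffices to construct a prior on $G$ under which every allocator has a large average ratio. By conditioning on its random seed, we may assume that the allocator is deterministic.

## A.3 A planted rotation

Write $U=2n$, so that $9\mid n$. Let $\mathcal X$ consist of the vectors in $\mathbb R^n$ having exactly $2n/9$, $5n/9$ and $2n/9$ entries equal to $-2$, $1$ and $-1/2$, respectively. Each such vector has average precision $m$, coordinate sum zero, and squared norm $3n/2$. Let $\nu$ be the uniform law on the unit vectors $\mathcal X/\sqrt{3n/2}$. We write $P_S$ for orthogonal projection onto $S$.

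**Lemma 5** (Overlap with a fixed subspace)**.** *If $v\sim\nu$, $\dim S=t$ and $0\le s<1/3$, then*

$$\mathbb E\,e^{sn\|P_Sv\|^2}\le(n+1)^2(1-3s)^{-t/2}.$$

*Proof.* First draw the entries independently with probabilities $(2/9,5/9,2/9)$, and divide by $\sqrt{3n/2}$ to obtain $\tilde v$. Before scaling, the entries are centered and lie in an interval of length 3. Hoeffding's lemma gives $\mathbb E e^{\langle h,\tilde v\rangle}\le e^{3\|h\|^2/(4n)}$. For $g$ standard Gaussian in $S$,

$$\mathbb E e^{sn\|P_S\tilde v\|^2}=\mathbb E e^{\sqrt{2sn}\langle g,\tilde v\rangle}\le\mathbb E e^{3s\|g\|^2/2}=(1-3s)^{-t/2}.$$

The law $\nu$ is obtained by conditioning on the prescribed counts. These counts are a mode of the multinomial distribution, which has at most $(n+1)^2$ outcomes. They therefore have probability at least $(n+1)^{-2}$. □

**Lemma 6** (A spherical integral)**.** *Let $p\ge2$, and let $\varphi$ be the angle between a fixed unit vector and a uniform unit vector in $\mathbb R^p$. For $A,B>0$,*

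$$\mathbb E\big(A\cos^2(\varphi/2)+B\sin^2(\varphi/2)\big)^{-(p-1)}=(AB)^{-(p-1)/2}.$$

*Proof.* The density of $\varphi$ is proportional to $\sin^{p-2}\varphi$. Hence $\tau=\tan(\varphi/2)$ has density $c_p\tau^{p-2}(1+\tau^2)^{-(p-1)}$. The expectation equals

$$c_p\int_0^\infty\tau^{p-2}(A+B\tau^2)^{-(p-1)}\,d\tau.$$

Substituting $\tau=\sqrt{A/B}\,\tau'$ proves the claim. □

For $M\ge1$ and unit vectors $v,\xi\in\mathbb R^n$ at angle $\varphi$, define

$$K_M(v,\xi)=\Big(\frac1M+\Big(M-\frac1M\Big)\frac{\|v-\xi\|^2}{4}\Big)^{-(n-1)}. \tag{9}$$

The base of this power is $M^{-1}\cos^2(\varphi/2)+M\sin^2(\varphi/2)$. By Lemma 6, $K_M(v,\cdot)$ is a probability density with respect to the uniform law. We need two consequences.

First, the substitution in Lemma 6 shows that, under this density, $M\tan(\varphi/2)$ has the law that $\tan(\varphi/2)$ has under the uniform distribution. Under the uniform distribution,

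$$\Pr(\tan(\varphi/2)>2)=\Pr(\cos\varphi<-3/5)\le\frac{25}{9n}.$$

Since $\|v-\xi\|\le2\tan(\varphi/2)$,

$$\Pr_{\xi\sim K_M(v,\cdot)}\big(\|v-\xi\|>4/M\big)\le3/n. \tag{10}$$

Second, for uniform $\xi$ and every $\eta>0$,

$$\Pr(\|v-\xi\|\le\eta)\le\eta^{n-1}. \tag{11}$$

This is trivial for $\eta\ge1$. Otherwise $K_{2/\eta}(v,\xi)\ge\eta^{-(n-1)}$ on the event, and Markov's inequality applies.

**Lemma 7** (Conditional likelihood)**.** *Let $v,w$ be unit vectors, and let $O$ be a Haar orthogonal matrix conditioned on its restriction to a subspace $W$ of dimension $t\le n-2$. Put $V=OW$, $\alpha=\|P_Vv\|^2$ and $\alpha'=\|P_Ww\|^2$. If $\alpha,\alpha'<1$, then*

$$\mathbb E\,K_M(v,Ow)\le M^t(1-\alpha)^{-n/4}(1-\alpha')^{-n/4}.$$

*Proof.* Set $p=n-t$ and $h=\sqrt{(1-\alpha)(1-\alpha')}\le1$. The vector $P_{V^\perp}Ow$ has norm $\sqrt{1-\alpha'}$ and a uniform direction in $V^\perp$. Let $\varphi$ be its angle with $P_{V^\perp}v$. Projecting onto $V^\perp$ gives $\|v-Ow\|^2\ge4h\sin^2(\varphi/2)$.

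The base in (9) is therefore at least $M^{-1}\cos^2(\varphi/2)+Mh\sin^2(\varphi/2)$. It is also at least $1/M$. Apply the latter bound to $t$ of the $n-1$ factors and the former to the remaining $p-1$. Lemma 6 bounds the expectation by $M^th^{-(p-1)/2}\le M^th^{-n/2}$. □

**Lemma 8** (No cheap assignment without planting)**.** *Let $c_0=10^{-6}$ and let $O$ be Haar. The probability that some feasible assignment $(x,y)\in\mathcal A^n\times\mathcal A^n$ satisfies $\|x-Oy\|^2\le c_0n$ is at most $500(0.45)^n$, uniformly in $k$.*

*Proof.* Fix a feasible assignment, and put $r=\|x\|^2+\|y\|^2$. By (8), $r\ge2n$. With bars denoting normalization,

$$\|x-Oy\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\|\bar x-O\bar y\|^2.$$

If this is at most $c_0n$, then $2\|x\|\|y\|\ge r-c_0n\ge r/2$. Hence $\|\bar x-O\bar y\|^2\le2c_0U/r$. By (11), the event has probability at most $(2c_0U/r)^{(n-1)/2}$.

Let $\ell=U^{-1}\sum_u\max\{-j_u,0\}$. Jensen's inequality gives $4^\ell\le1+r/U\le2r/U$. Feasibility gives $\sum_u|j_u|\le2U\ell=4n\ell$. Since $n\ge5$, the probability for this assignment is at most

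$$(4c_0)^{(n-1)/2}\,2^{-\ell(n-1)}\le(0.002)^{n-1}\,2^{-\sum_u|j_u|/5}.$$

We have $\sum_{j\in\mathbb Z}2^{-|j|/5}<15$. Summing over $\mathbb Z^{2n}$ therefore gives at most $(0.002)^{n-1}225^n=500(0.45)^n$. □

## A.4 Adaptive indistinguishability

*Proof of (6).* The ratio $R_q$ is at least one and is nondecreasing in $\kappa$. Replacing $\kappa$ by the minimum in (6), we may assume

$$\kappa>10^7,\qquad q\ln\kappa\le2\cdot10^{-4}n.$$

In particular, $n>8\cdot10^4$. Set

$$\lambda=\frac{\kappa-1}{\kappa+1},\qquad M=5\sqrt\kappa,\qquad T=2q+1.$$

Then $T\le n-2$, $4/M\le0.01$, and

$$(12M)^T\le\kappa^{3q}\le e^{0.0006n}. \tag{12}$$

**The prior** Under $\mathbb P_0$, draw $v,w\sim\nu$ and a Haar matrix $O$ independently. Let $\mathbb P$ have density $K_M(v,Ow)$ with respect to $\mathbb P_0$. Our prior is the law under $\mathbb P$ of

$$G=\begin{pmatrix}I&-\lambda O\\-\lambda O^\top&I\end{pmatrix}.$$

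This matrix has unit diagonal and eigenvalues $1\pm\lambda$, so its condition number is $\kappa$. Its cost is

$$\Phi(x,y)=(1-\lambda)(\|x\|^2+\|y\|^2)+\lambda\|x-Oy\|^2. \tag{13}$$

Let $\mathcal C=\{\|v-Ow\|\le4/M\}$. By (10), $\mathbb P(\mathcal C^c)\le3/n$. The assignment $\sqrt{3n/2}\,(v,w)$ is feasible, so on $\mathcal C$,

$$\min\Phi\le\frac{6n}{\kappa+1}+\frac{24n}{M^2}\le\frac{7n}{\kappa}. \tag{14}$$

**The transcript** Since $G$ has two known eigenvalues, $f(G)$ is a known linear combination of $I$ and $G$. Each spectral query is therefore simulated by one product with $O$ and one with $O^\top$. After the allocator outputs $(\hat x,\hat y)$, we also reveal $O\hat y$. This makes at most $T$ products.

Let $H_t$ be the transcript after $t$ products. It determines $O$ on a subspace $W_t$, with image $V_t=OW_t$. We may orthogonalize each new vector against $W_t$ for a product with $O$, or against $V_t$ for a product with $O^\top$. Replacing redundant or unused products by fresh ones ensures that $\dim W_t=t$ for all $t\le T$.

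Under $\mathbb P_0$ and given $H_t$, the restriction $O:W_t^\perp\to V_t^\perp$ is a uniform isometry. This follows by induction. The next query is fixed given $H_t$, and conditioning a uniform isometry on one image or preimage leaves it uniform on the orthogonal complements. Also, $v$ and $w$ remain independent with law $\nu$, and independent of $O$.

Define

$$\alpha_t=\|P_{V_t}v\|^2,\qquad\alpha_t'=\|P_{W_t}w\|^2,\qquad\mathcal G_t=\{\alpha_t\le1/16,\ \alpha_t'\le1/16\}.$$

Let $L_t=\mathbb E_0[K_M(v,Ow)\mid v,w,H_t]$. Every event $E$ determined by $(v,w,H_t)$ satisfies $\mathbb P(E)=\mathbb E_0[L_t\mathbf 1_E]$. For $0\le\alpha\le1/16$ we have $-\ln(1-\alpha)\le16\alpha/15$. Lemma 7 therefore gives

$$L_t\le M^t\exp\big(\tfrac{4n}{15}(\alpha_t+\alpha_t')\big)\quad\text{on }\mathcal G_t. \tag{15}$$

**The overlaps stay small** Since $P_{V_t}O=OP_{W_t}$, we have $|\sqrt{\alpha_t}-\sqrt{\alpha_t'}|\le\|v-Ow\|$ for every $t$. On $\mathcal C\cap\mathcal G_{t+1}^c$, both $\alpha_{t+1}$ and $\alpha_{t+1}'$ are thus at least $0.24^2=0.0576$.

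Let $E_t$ be the event that $\mathcal G_t$ holds and the next overlap on the queried side is at least $0.0576$. That overlap is $\alpha'_{t+1}$ for a product with $O$, and $\alpha_{t+1}$ for a product with $O^\top$. The subspace on the queried side is known before the answer arrives. Hence $E_t$ is determined by $(v,w,H_t)$, and it contains $\mathcal C\cap\mathcal G_t\cap\mathcal G_{t+1}^c$.

Fix $H_t$, and suppose that the next product uses $O$. The other case is symmetric. By (15) and independence,

$$\mathbb E_0[L_t\mathbf 1_{E_t}\mid H_t]\le M^te^{n/60}\ \mathbb E_0[e^{4n\alpha_t/15}\mid H_t]\ \mathbb P_0(\alpha'_{t+1}\ge0.0576\mid H_t).$$

Lemma 5 with $s=4/15$ bounds the expectation on the right by $(n+1)^25^{t/2}$. Lemma 5 with $s=0.32$, followed by Markov's inequality, bounds the probability by $(n+1)^25^{t+1}e^{-0.018432n}$. Since $0.018432-1/60>1/600$ and $5^{3/2}<12$,

$$\mathbb P(E_t)\le(n+1)^4(12M)^{t+1}e^{-n/600}.$$

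The event $\mathcal G_0$ always holds. Summing over $t<T$ and using (12) yields

$$\mathbb P(\mathcal C\cap\mathcal G_T^c)\le(n+1)^5e^{-n/1000}. \tag{16}$$

**The output is expensive** The event $\mathcal E=\{\|\hat x-O\hat y\|^2\le c_0n\}$ is determined by $H_T$. By (15) and Lemma 5,

$$\mathbb E_0[L_T\mathbf 1_{\mathcal G_T}\mid H_T]\le(n+1)^4(5M)^T.$$

Lemma 8 and (12) now give

$$\mathbb P(\mathcal G_T\cap\mathcal E)\le(n+1)^4(5M)^T\,\mathbb P_0(\mathcal E)\le500(n+1)^42^{-n}. \tag{17}$$

For $n>8\cdot10^4$, the sum of $3/n$ and the right sides of (16) and (17) is below $0.3$. Thus $\mathbb P(\mathcal C\cap\mathcal E^c)\ge0.7$. On this event, (8) and (13) give $\Phi(\hat x,\hat y)\ge c_0n$, and (14) holds. The average ratio is at least $0.7\,c_0\kappa/7=10^{-7}\kappa$. □

## A.5 Zero queries and score queries

Split the units into $J\ge2$ groups, now writing $n=U/J$ for the group size. Let $\mathcal X\subset\mathcal A^n$ be the set of all permutations of one vector, to be chosen in each proof. Draw $x_1^*,\dots,x_J^*$ independently and uniformly from $\mathcal X$. Write $x^*$ for their concatenation, and set $v_i=x_i^*/\|x_i^*\|$ and $\omega=x^*/\|x^*\|$.

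Define $G$ by its group blocks:

$$G_{ii}=I_n,\qquad G_{il}=-\gamma v_iv_l^\top\quad(i\ne l),\qquad\gamma=\frac{\kappa-1}{(J-1)\kappa+1}.$$

On the span of the $J$ embedded vectors $v_i$, this matrix acts as $(1+\gamma)I-\gamma\mathbf 1\mathbf 1^\top$. On the orthogonal complement it is the identity. Its eigenvalue along $\omega$ is $\mu=1-(J-1)\gamma$, and all other eigenvalues are $1$ or $1+\gamma=\kappa\mu$. Hence $\operatorname{cond}(G)=\kappa$, and

$$\frac1\mu=\kappa-\frac{\kappa-1}{J},\qquad\Phi(x^*)=\mu\|x^*\|^2,\qquad\Phi(x)\ge\|x\|^2-\langle x,\omega\rangle^2. \tag{18}$$

*Proof of (5).* Take $n=9$, with two entries $-2$, five entries $1$ and two entries $-1/2$. Then $x^*$ is feasible and $\|x^*\|^2=3U/2$. The $v_i$ are independent and centered, so $\mathbb EG=I$. A zero-query output is independent of $G$, and by (8) its average cost is at least $U$. The optimum is always at most $3\mu U/2$. The average ratio is therefore at least $2/(3\mu)$. Substituting $J=U/9\ge2$ proves (5) and completes Theorem 2. □

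Now let $\hat x$ be computed from $q$ scores. We have $\operatorname{tr}G=U$ and $\det G\ge\mu\ge1/\kappa$. Data processing, followed by comparison with the reference law $\mathcal N(0,I)^{\otimes q}$, bounds the mutual information:

$$\mathrm I(x^*;\hat x)\le q\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,G)\,\|\,\mathcal N(0,I)\big)=-\frac q2\ln\det G\le\frac q2\ln\kappa. \tag{19}$$

We also use the Donsker–Varadhan inequality. For bounded $\psi$,

$$\mathbb E\,\psi(x^*,\hat x)\le\mathrm I(x^*;\hat x)+\ln\mathbb E_\otimes e^{\psi(x^*,\hat x)}, \tag{20}$$

where $\mathbb E_\otimes$ takes the two arguments to be independent with their original marginals.

*Proof of Theorem 3(a).* Let $\mathcal X$ be the permutations of $(1,-1/2,-1/2)$, so $J=U/3$. Then $x^*$ meets the cap with $\beta=2/3$, and $\|x^*\|^2=U/2$. The inequality $4^{-j}\ge1-3j/4$ holds for all integers $j$. Hence every feasible $x$ has $\|x\|^2\ge U/2$.

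For a fixed unit vector $z$ with group components $z_i$, we have $\langle z,\omega\rangle=J^{-1/2}\sum_i\langle z_i,v_i\rangle$. The summands are independent and centered, with absolute values at most $\|z_i\|$. Hoeffding's lemma gives $\mathbb Ee^{s\langle z,\omega\rangle}\le e^{s^2/(2J)}$. Gaussian integration, as in Lemma 5, then gives $\mathbb Ee^{J\langle z,\omega\rangle^2/4}\le\sqrt2$.

By (19) and (20),

$$\mathbb E\Big\langle\frac{\hat x}{\|\hat x\|},\omega\Big\rangle^2\le\frac{2q\ln\kappa+2}{J}.$$

Using (18), $\|\hat x\|\ge\|x^*\|$ and $1/\mu\ge\kappa(1-1/J)$, the average ratio is at least

$$\kappa\Big(1-\frac1J\Big)\Big(1-\frac{2q\ln\kappa+2}{J}\Big)\ge\kappa\Big(1-\frac{9+6q\ln\kappa}{U}\Big).\qquad\square$$

*Proof of Theorem 3(b).* Write $A=|\mathcal A|=2k+1$. By monotonicity in $\kappa$, we may assume $\kappa\le A^{(2-\delta)U/q}$. Then (19) is at most $(1-\delta/2)U\ln A$.

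Let $\mathcal X$ consist of the vectors that use every level equally often. Choose $n$ to be a multiple of $A$ large enough that $|\mathcal X|\ge A^{(1-\delta/8)n}$. The planted assignment has average precision $m$ and is feasible.

We claim that there is $\epsilon=\epsilon(k,\delta)>0$ with the following property for all large $U$. Each $x\in\mathcal A^U$ is within squared distance $\epsilon U$ of the line $\mathbb Rx^*$ for at most $A^{\delta U/8}$ choices of $x^*$.

To prove this, suppose that $\|x-tx^*\|^2\le\epsilon U$, where $\epsilon\le4^{-k-1}$. Since $\|x\|\ge2^{-k}\sqrt U$ and $\|x^*\|\le2^k\sqrt U$, we have $|t|\ge2^{-2k-1}$. Distinct points of $t\mathcal A$ are therefore at least $2^{-3k-1}$ apart.

Let $\pi:\mathcal A\to\mathcal A$ send $a$ to an element nearest to $a/t$. Whenever $\pi(x_u)\ne x_u^*$, we have $|x_u-tx_u^*|\ge2^{-3k-2}$. So $x^*$ is within Hamming distance $\eta U$ of $\pi(x)$, where $\eta=4^{3k+2}\epsilon$.

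There are at most $A^A$ maps $\pi$. For $\eta\le1/2$, each Hamming ball has at most $\exp(U(h(\eta)+\eta\ln A))$ points, where $h$ is the binary entropy in nats. Taking $\epsilon$ small and then $U$ large proves the claim.

Let $E$ be the event $\operatorname{dist}(\hat x,\mathbb Rx^*)^2\le\epsilon U$. If $\hat x$ and $x^*$ were independent, its probability would be at most $p=A^{-(1-\delta/4)U}$. Applying (20) with $\psi=\ln(1/p)\mathbf 1_E$ gives

$$\Pr(E)\le\frac{(1-\delta/2)U\ln A+\ln2}{(1-\delta/4)U\ln A}\le1-\frac\delta8$$

for large $U$. Outside $E$, (18) gives $\Phi(\hat x)\ge\epsilon U$. The optimum is always at most $\mu4^kU\le2\cdot4^kU/\kappa$. The average ratio is therefore at least $\delta\epsilon\kappa/(16\cdot4^k)$, as required. □
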